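# Lebesgue constants for the Chebyshev thresholding algorithm with extra steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare $m$ steps of the Chebyshev weak thresholding greedy algorithm with the best $n$-term approximation, for the trigonometric and Walsh systems. In $L_p$, $1<p<\infty$, $p\ne2$, the least $m$ which gives a Lebesgue inequality with a fixed constant $K>2$ lies, for large $n$, between $\exp(n^c)$ and $\exp(Cn)$. The lower estimate applies to every method which takes its frequencies from the spectrum of the function being approximated. In the uniform norm the required number of steps is exponential in $n$. In $L_1$ no number of steps suffices once $n$ is large.

**Keywords** Weak greedy algorithm · Chebyshev approximant · Lebesgue constant · Trigonometric system · Walsh system

**Mathematics Subject Classification** Primary 41A65; Secondary 42A10 · 42C10 · 46B15

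## 1 Introduction

For a basis which is not almost greedy, $n$ steps of thresholding can be much less accurate than the best $n$-term approximation. We ask how many additional steps repair this, and answer the question, on a doubly logarithmic scale, for two classical bases.

The basis will be the system of characters $(\chi_\gamma)$ of the circle $\mathbb T=\mathbb R/\mathbb Z$ (the *trigonometric case*) or of the Cantor group (the *Walsh case*). The space is complex $L_p$, or the space of continuous functions if $p=\infty$. We write $p'=p/(p-1)$, call $\operatorname{supp}x=\{\gamma:\hat x(\gamma)\neq0\}$ the *spectrum* of $x$, and put
$$\sigma_n(x)=\inf_{|\operatorname{supp}z|\le n}\|x-z\|_p .$$
Given $t\in(0,1]$, a finite set $A$ of frequencies is *$t$-greedy* for $x$ if $\min_{\gamma\in A}|\hat x(\gamma)|\ge t\sup_{\gamma\notin A}|\hat x(\gamma)|$. A *Chebyshev $t$-greedy approximant* $\mathbf{CG}^t_m(x)$ is a best approximant of $x$ among polynomials with spectrum in such a set, where $|A|=m$. For $m\ge n$ define
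$$\mathbf L_{\rm ch}(m,n,t)=\sup_{\sigma_n(x)\ne0}\frac{\|x-\mathbf{CG}^t_m(x)\|_p}{\sigma_n(x)},\qquad
\mathbf m(n,K,t)=\inf\{m\ge n:\mathbf L_{\rm ch}(m,n,t)\le K\}.$$
The supremum includes all choices of the greedy set.

**Theorem 1.1** *Consider the trigonometric or the Walsh system. Let $K>2$, $t\in(0,1]$, and $n\ge n_0(p,K)$.*

1. *If $1<p<\infty$ and $p\neq2$, there are $c=c(p)>0$ and $C=C(p,K)$ such that*
$$\exp(n^c)\le\mathbf m(n,K,t)\le t^{-\max\{2,p'\}}\exp(Cn).$$
2. *If $p=\infty$, then $\exp(cn)\le\mathbf m(n,K,t)\le t^{-2}\exp(Cn)$, where $c,C>0$ depend on $K$.*
3. *If $p=1$, then $\mathbf m(n,K,t)=\infty$.*

Thus, for fixed $K$ and $t$, $\log\log\mathbf m(n,K,t)$ has order $\log n$ whenever $1<p\le\infty$ and $p\ne2$. In $L_2$ one has $\mathbf L_{\rm ch}(n,n,t)\le1/t$. We do not determine the best exponent $c$ in part (1).

The constant $\mathbf L_{\rm ch}(n,n,t)$ is the Chebyshevian Lebesgue constant of Dilworth, Kutzarova and Oikhberg [8], who estimated it for quasi-greedy bases. For a Markushevich basis of a Banach space, it is bounded in $n$ exactly when the basis is almost greedy [1,6]. General bases were treated in [2]. For the trigonometric system, the Lebesgue constants of plain thresholding have order $n^{|1/2-1/p|}$ [13]; for their Chebyshevian counterparts see [2, Section 4.3]. A number of steps proportional to $n$ appears in the characterization of almost greedy bases in [7]. We know of no earlier estimates of $\mathbf m(n,K,t)$ for the two systems considered here.

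Our algorithm should be distinguished from the Weak Chebyshev Greedy Algorithm, which selects frequencies using a norming functional of the residual. For the trigonometric system and $2\le p<\infty$, that algorithm satisfies a Lebesgue inequality after $O(n\log n)$ steps [14]. It is free to use frequencies absent from $x$. Theorem 4.1 shows that without this freedom no selection rule can succeed with fewer than $\exp(n^c)$ terms when $p\neq2$.

The closest earlier result concerns linear approximation. Bourgain [4] proved that the uniform approximation function of $L_p$, $1<p<\infty$, $p\neq 2$, has an exponential bound but no polynomial one. His lower estimate comes from the non-existence of certain multipliers on the Cantor group. Such a statement does not by itself bound $\mathbf m(n,K,t)$ from below, since a Chebyshev approximant depends non-linearly on $x$. We need a single function which defeats all admissible approximants.

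Several known ideas enter the construction. Telescoping over growing sets of characters goes back to Enflo [9] and Davie [5]. Comparing an overlapping square function with a dispersed one is the mechanism of Fefferman's counterexample [10]. We also use bent functions [12], and the derivatives of a polynomial at the points of a grid, as in multiplicity codes [11].

Section 2 collects the auxiliary facts. The upper estimates of Theorem 1.1 are proved in Sect. 3. Section 4 contains the main result, the lower estimate for $1<p<\infty$. The remaining lower estimates are in Sect. 5.

## 2 Preliminary results

The first lemma is a volumetric construction of a standard kind (compare [4]). We include the proof.

**Lemma 2.1** *For each $\varepsilon>0$ there is $C$ with the following property. Given a set $B$ of at most $n$ frequencies of a compact abelian group, there is $\mu\in L_1$ such that $\hat\mu=1$ on $B$, $\|\mu\|_1\le1+\varepsilon$, and $\sum_\gamma|\hat\mu(\gamma)|\le C^n$.*

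*Proof* Choose $\delta\in(0,1)$ with $(1-\delta)^{-2}\le1+\varepsilon$. Let $E$ be the span of the characters in $B$, with the uniform norm. Point evaluations lie in the unit ball of $E^*$, and induce a translation invariant pseudometric on the group. By comparing volumes in $E^*$, the group is covered by at most $(3/\delta)^{2n}$ balls of radius $\delta$. Hence the $\delta$-ball $U$ about $0$ has measure at least $(\delta/3)^{2n}$.

Put $\kappa=\mathbf 1_U/|U|$. The functional $h\mapsto h(0)-(\kappa*h)(0)$ has norm at most $\delta$ on $E$. By the Hahn–Banach theorem, there is a measure $\nu$ with $\|\nu\|\le\delta$ and $\hat\nu=1-\hat\kappa$ on $B$. The function $\lambda=\sum_{j\ge0}\kappa*\nu^{*j}$ satisfies
$$\hat\lambda|_B=1,\qquad\|\lambda\|_1\le(1-\delta)^{-1},\qquad\|\lambda\|_2\le(1-\delta)^{-1}|U|^{-1/2}.$$
Take $\mu=\lambda*\lambda$. □

**Lemma 2.2** *For a trigonometric polynomial $x$ on $\mathbb T^N$, let $x^{[M]}(s)=x(s,Ms,\dots,M^{N-1}s)$. On any fixed finite set of frequencies this substitution is injective for large integers $M$. Moreover, $\|x^{[M]}\|_p\to\|x\|_p$ for $1\le p<\infty$.*

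*Proof* A non-zero integer vector is orthogonal to $(1,M,\dots,M^{N-1})$ for only finitely many $M$. This gives the first claim. It also shows that the integrals of any polynomial over these curves converge to its integral over $\mathbb T^N$. The same then holds for any continuous function. □

Let $Q=(\mathbb Z/2)^2$. A real function on a power of $Q$ is called *flat* if its $L_2$-norm is $1$ and all its Fourier coefficients have the same modulus. On $Q$, the functions $2\cdot\mathbf 1_{\{\rho\}}$ are flat. So is every $\pm1$-valued function whose four values have product $-1$. Tensor products of flat functions are flat.

We shall also use Bonami's inequality [3]. If $Y$ is a polynomial of degree $4$ in independent random signs, and $2<p<\infty$, then
$$(\mathbb E|Y|^p)^{1/p}\le C_p(\mathbb E|Y|^2)^{1/2}.\tag{2.1}$$

## 3 The upper estimate

**Theorem 3.1** *For each $\varepsilon>0$ there is $C$ such that, for both systems, for $1<p\le\infty$, and for $m>n$,*
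$$\mathbf L_{\rm ch}(m,n,t)\le2+\varepsilon+\frac{C^n}{t(m-n)^{1/q}},\qquad q=\max\{2,p'\}.$$

*Proof* Let $z$ have spectrum $B$ with $|B|\le n$, and set $y=x-z$. Let $A$ be a $t$-greedy set for $x$ of size $m$, and put $M=\sup_{\gamma\notin A}|\hat x(\gamma)|$. On $A\setminus B$ we have $|\hat y|=|\hat x|\ge tM$. By the Hausdorff–Young inequality,
$$tM(m-n)^{1/q}\le\|\hat y\|_q\le\|y\|_p.$$
Take $\mu$ from Lemma 2.1. Since $\mu*z=z$, we have $x-\mu*x=y-\mu*y$. Therefore
$$\|x-\mathbf{CG}_m^t(x)\|_p\le\Big\|x-\sum_{\gamma\in A}\hat\mu(\gamma)\hat x(\gamma)\chi_\gamma\Big\|_p\le(2+\varepsilon)\|y\|_p+MC^n.$$
Combine the two estimates and take the infimum over $z$. □

Taking $\varepsilon=(K-2)/2$ gives the upper estimates in Theorem 1.1.

## 4 The lower estimate

**Theorem 4.1** *Let $1<p<\infty$, $p\ne2$. There are $c>0$ and $n_0$, depending only on $p$, with the following property. Suppose $n_0\le n\le m\le\exp(n^c)$, and put $\Lambda=\log\log m$. Then there is a trigonometric polynomial $x$ with more than $m$ terms such that*
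$$\|x-z\|_p\ge\Lambda^{(c\log n)/\Lambda}\,\sigma_n(x)$$
*whenever $\operatorname{supp}z\subset\operatorname{supp}x$ and $|\operatorname{supp}z|\le m$. The same holds for the Walsh system.*

Every $t$-greedy set of size $m$ for such an $x$ lies in its spectrum. Since $\Lambda\le c\log n$, we obtain
$$\mathbf L_{\rm ch}(m,n,t)\ge\Lambda^{(c\log n)/\Lambda}\ge\log\log n\qquad(n_0\le n\le m\le\exp(n^c)).$$
This gives the lower estimate in Theorem 1.1(1).

We treat $p$ and $p'$ together. For the rest of this section $2<p<\infty$ and $\theta=\frac12-\frac1p$. The letter $C$ denotes constants depending only on $p$.

The plan is to construct sets of frequencies $\Gamma_0,\dots,\Gamma_T$, each four times as large as the previous one, where $T$ is at least a power of $|\Gamma_0|$. Each passage from one set to the next contributes a term to two functions $f$ and $g$, and $\|f\|_p\|g\|_{p'}$ remains small. Signs are arranged so that $f$ and $g$ have common frequencies only at the two ends of the chain.

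Frequencies will belong to a finite dimensional vector space $V$ over a field $\mathbb K$. In the trigonometric case $\mathbb K=\mathbb Q$, while in the Walsh case $\mathbb K$ is finite of characteristic $2$. We regard $V$ as a discrete group, and write $\chi_v$ ($v\in V$) for the characters of its compact dual $\widehat V$. Enlarging $V$ does not change the norm of a function built from these characters.

### 4.1 A square function estimate

**Lemma 4.2** *Let $\eta>0$. In either case one can choose $\mathbb K$, a number $\varepsilon\ge0$, and a set $\mathcal A\subset\mathbb K$ whose size $q$ is a power of $4$, so that the following holds for all large $k$.*

*There are finite sets $K_1,\dots,K_k\subset\mathbb K$ and a bounded function $\varphi$ on $\widehat{\mathbb K}$, depending on finitely many characters, with $\hat\varphi(0)=\hat\varphi(1)=1$. For linearly independent $w,z_1,\dots,z_k\in V$, the functions*
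$$\varphi_w=\sum_{u\in\mathbb K}\hat\varphi(u)\chi_{uw},\qquad
\Delta=\prod_{i=1}^k\Bigg(\varepsilon+\frac1q\sum_{a\in\mathcal A}\frac1{|K_i|}\Big|\sum_{u\in K_i}\chi_{u(z_i+aw)}\Big|^2\Bigg)^{1/2}$$
*satisfy*
$$\|(1-\chi_w)\Delta\|_p\le2^k,\qquad\|\varphi_w\Delta\|_{p'}\le\eta^k.\tag{4.1}$$

*In the Walsh case $K_i=\mathbb K$. In the trigonometric case $\varepsilon=1/N$ and $K_i=\frac{\lambda_i}{J}\{0,\dots,N-1\}$, where $N$ and $J$ are positive integers independent of $k$, and $\lambda_i\in\{1,\dots,N^k\}$.*

*Proof (The Walsh case)* Take $\mathcal A=K_i=\mathbb K$ with $q^{-\theta}\le\eta/2$, and let $\varepsilon=0$ and $\hat\varphi\equiv1$. Identify $\widehat V$ with the space of $\mathbb K$-linear functionals $\xi$ on $V$. Then $\sum_u\chi_{uv}(\xi)$ equals $q$ if $\xi(v)=0$, and vanishes otherwise.

If $\xi(w)\ne0$, each equation $\xi(z_i+aw)=0$ has exactly one solution $a$, so $\Delta(\xi)=1$. If $\xi(w)=0$, then $\chi_w(\xi)=1$. Thus $|(1-\chi_w)\Delta|\le2$.

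The function $\varphi_w\Delta$ equals $q^{1+k/2}$ on a set of measure $q^{-k-1}$, and is zero elsewhere. Its $L_{p'}$-norm is $q^{1/p-\theta k}$, which is at most $\eta^k$ for large $k$. □

*Proof (The trigonometric case)* Write $e(s)=e^{2\pi is}$, and let $|s|_{\mathbb T}$ be the distance from $s$ to $\mathbb Z$. The integer $N\ge2$ will be fixed at the end, in terms of $p$ and $\eta$. Let $\mathcal A=\{0,\dots,q-1\}$, and set
$$F(y)=\frac1N\Big|\sum_{j=0}^{N-1}e(jy)\Big|^2,\qquad\Psi(y,s)=\frac1N+\frac1q\sum_{a\in\mathcal A}F(y+as),\qquad\psi(s)=\int_{\mathbb T}\Psi(y,s)^{p/2}\,dy.$$
Since $\Psi\le2N$ and $\int\Psi\,dy\le2$, we have $\psi\le2^{p/2}N^{\theta p}$. For irrational $s$, $\Psi(y,s)\to1+1/N$ as $q\to\infty$. We may therefore fix $q$ so that $\int\psi\le2^{p/2}$.

Choose a trigonometric polynomial $\psi_1$, of degree at most $d$, with $\psi\le\psi_1\le\psi+1$. Put
$$J=d!,\qquad B=J\sum_j|\hat\psi_1(j)|,\qquad M=\lceil N^{\theta k}\rceil.$$
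For $1\le|j|\le d$ we have $|js|_{\mathbb T}\ge|Js|_{\mathbb T}/J$. Summing geometric progressions gives
$$\frac1M\sum_{\lambda=1}^M\psi(\lambda s)\le2^{p/2}+1+\frac{B}{M|Js|_{\mathbb T}}.\tag{4.2}$$

The equations $e(s)=\chi_{w/J}$ and $e(y_i)=\chi_{\lambda_iz_i/J}$ define independent uniform variables $s,y_1,\dots,y_k$. In these variables $\chi_w=e(Js)$ and $\Delta^2=\prod_i\Psi(y_i,\lambda_is)$. Consequently,
$$\|(1-\chi_w)\Delta\|_p^p=\int_{\mathbb T}|1-e(Js)|^p\prod_{i=1}^k\psi(\lambda_is)\,ds.$$
Average this over independent choices of $\lambda_i\in\{1,\dots,M\}$. Use (4.2) where $|Js|_{\mathbb T}\ge B/M$, and the uniform bound for $\psi$ elsewhere. The average is at most
$$2^p(2^{p/2}+2)^k+(2\pi B/M)^p\,2^{pk/2}N^{\theta pk}\le2^p(2^{p/2}+2)^k+(2\pi B)^p\,2^{pk/2}.$$
Since $2^{p/2}+2<2^p$, this is at most $2^{pk}$ for large $k$. Fix $\lambda_1,\dots,\lambda_k$ for which the first estimate in (4.1) holds.

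Next let $\delta=1/(NqM)$, so that $J\delta\le1/2$ for large $k$. Define
$$\varphi_w=\frac{\pi J\delta}{\sin\pi J\delta}\cdot\frac{e(Js/2)}{2\delta}\,\mathbf 1_{[-\delta,\delta]}(s)\qquad(-\tfrac12\le s<\tfrac12).$$
Its coefficients at the characters $1$ and $e(Js)=\chi_w$ are both $1$. Also $\|\varphi_w\|_{p'}\le2(NqM)^{1/p}$.

On the support of $\varphi_w$ we have $|a\lambda_is|\le1/N$, and hence
$$\Psi(y,\lambda_is)\le C\min\{N,\;N^{-1}|y|_{\mathbb T}^{-2}\}.$$
The square root of the right side has $L_{p'}$-norm at most $CN^{-\theta}$. It follows that
$$\|\varphi_w\Delta\|_{p'}\le2(NqM)^{1/p}(CN^{-\theta})^k\le2(2Nq)^{1/p}(CN^{-\theta/2})^k.$$
Choose $N$ with $CN^{-\theta/2}\le\eta/2$. Then the second estimate in (4.1) holds for large $k$. □

We fix the objects given by Lemma 4.2 for $\eta=2^{-560}$.

### 4.2 The sets of frequencies

The *cube* of a finite list of vectors is the set of its subset sums. The list is *dissociated* if these sums are distinct. A finite set $X$ is *almost tiled* by a set $Y$ if $X$ can be partitioned into translates of $Y$ and at most $\varepsilon|X|$ singletons. The members of such a partition will be called *cells*.

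A *scheme* with $T$ steps consists of a space $V$, a set of *labels* $\mathcal A^\nu$, and the following vectors in $V$, each depending on the label $a$:

- *initial digits* $u_1(a),\dots,u_\ell(a)$;
- for each step $\tau\in\{1,\dots,T\}$, two further *digits* $u'_\tau(a),u''_\tau(a)$, and a *marker* $\mu_\tau(a)$.

For $\rho=(\rho_1,\rho_2)\in Q$, read as a pair of zeros and ones, put
$$w_{\tau\rho}(a)=\mu_\tau(a)+\rho_1u'_\tau(a)+\rho_2u''_\tau(a).$$
We require three properties.

**(S1)** For each $a$, the list of all digits is dissociated.

**(S2)** For each $a$ there is a linear map $\pi_a$ from $V$ to a power of $\mathbb K$ which annihilates all digits, and for which the vectors $\pi_a(\mu_1(a)+\dots+\mu_\tau(a))$, $0\le\tau\le T$, are distinct vectors of zeros and ones.

**(S3)** Each step $\tau$ has an *order* $k$, large enough for Lemma 4.2, and four disjoint $k$-element sets $S_{\tau\rho}\subset\{1,\dots,\nu\}$, $\rho\in Q$, with union $S_\tau$. For each $i\in S_\tau$ there is a vector $z_{\tau i}(a)$, and a set of digits preceding step $\tau$, with cube $X_{\tau i}(a)$. These sets of digits are pairwise disjoint for fixed $\tau$, and:

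- $w_{\tau\rho}(a)$ and $z_{\tau i}(a)$ do not depend on the coordinates of $a$ in $S_\tau$;
- for each $\rho$, the vectors $w_{\tau\rho}(a)$ and $z_{\tau i}(a)$, $i\in S_{\tau\rho}$, are linearly independent;
- if $i$ is the $l$-th element of $S_{\tau\rho}$, then $X_{\tau i}(a)$ is almost tiled by $K_l\cdot\big(z_{\tau i}(a)+a_iw_{\tau\rho}(a)\big)$.

The next lemma replaces many initial digits by a few, at the cost of a short extension of the labels.

**Lemma 4.3** *Let $D=80k$ be large. Suppose a scheme has at most $2\binom D{D/2}$ initial digits. Then there is a scheme with $D$ more label coordinates and at most $2^{D/3}$ initial digits. It begins with between $2^{D/2}$ and $4^D$ new steps of order $k$, and continues with the old steps, whose orders are unchanged.*

*Proof* Put $r=D/20$ and $d=D/2$. By enlarging $V$ and adding independent digits, we may assume that there are exactly $2\binom Dd$ initial digits. Index them as $u_{S,1}(a),u_{S,2}(a)$, where $S\subset\{1,\dots,D\}$ and $|S|=d$.

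*Auxiliary cubes.* Let $W_d=\mathbb K^2$. For $r<j\le d$ let $W_{j-1}=W_j\oplus Z_j$, where $Z_j=\mathbb K^D$. Set $W=W_r$, so that $\dim W\le D^2$. By downward induction on $j$ we choose dissociated lists $U_j\subset W_j$, of even length at most $CD^4$.

The list $U_d$ is the standard basis $\mathbf e_1,\mathbf e_2$. Given $U_j=(y_1,\dots,y_{2L})$ with $j>r$, choose distinct zero-one vectors $\zeta_0=0,\zeta_1,\dots,\zeta_L$ in $Z_j$, and put
$$v_{jl\rho}=\zeta_l-\zeta_{l-1}+\rho_1y_{2l-1}+\rho_2y_{2l}\in W_{j-1}\qquad(1\le l\le L,\ \rho\in Q).\tag{4.3}$$
We want the cube of $U_{j-1}$ to be almost tiled by each of the sets $K_iv_{jl\rho}$, $1\le i\le k$.

In the Walsh case, take a basis of $W_{j-1}$ over the two-element field.

In the trigonometric case, assume inductively that the coordinates of the vectors in $U_j$ lie in $J^{j-d}\mathbb Z\cap[0,H_j]$, with $H_d=1$. Let $h$ be the least even integer such that
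$$H_{j-1}:=2^hJ^{j-1-d}\ge2D^2N^{k+2}H_j.$$
Let $U_{j-1}$ consist of the standard basis vectors of $W_{j-1}$, multiplied by $2^sJ^{j-1-d}$ for $0\le s<h$. Its cube is a lattice box of side $H_{j-1}$. Each vector $v'=(\lambda_i/J)v_{jl\rho}$ lies in the same lattice, and has coordinates of modulus at most $2N^kH_j$.

Cut every maximal progression with difference $v'$ in the box into consecutive blocks of length $N$. If a point $y$ is left over, then $y+Nv'$ is outside the box. The proportion of such points is at most
$$D^2\cdot2N^{k+1}H_j/H_{j-1}\le1/N=\varepsilon.$$
Finally, $H_{j-1}\le8D^2N^{k+2}H_j$. Thus $h\le CD^2$ throughout, and the lists have the asserted length.

*The new scheme.* Let $E$ have a basis $(e_I)$ indexed by the sets $I\subset\{1,\dots,D\}$ with $r\le|I|\le d$. For $b\in\mathcal A^D$ and $r\le|S|\le d$, define
$$\partial_S(b)=\sum_{I\supset S}\Big(\prod_{l\in I\setminus S}b_l\Big)e_I.$$
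For fixed $b$ these vectors form a basis of $E$, by triangularity. If $|S|=d$, then $\partial_S(b)=e_S$. If $|S|>r$ and $i\in S$, then
$$\partial_{S\setminus\{i\}}(b)=\xi_{S,i}(b)+b_i\,\partial_S(b),\qquad\text{where}\quad\xi_{S,i}(b)=\sum_{I\cap S=S\setminus\{i\}}\Big(\prod_{l\in I\setminus S}b_l\Big)e_I.\tag{4.4}$$
The vectors $\partial_S(b)$ and $\xi_{S,i}(b)$, $i\in S$, do not depend on the coordinates of $b$ in $S$. They are non-zero and disjointly supported, hence linearly independent.

Let $V_0\subset E\otimes W$ be spanned by all standard basis vectors except $e_S\otimes\mathbf e_1$ and $e_S\otimes\mathbf e_2$ with $|S|=d$. The new space is $V\oplus V_0$, and the new labels are the pairs $(a,b)$. Let $\Theta_a:E\otimes W\to V\oplus V_0$ be the linear map which is the identity on $V_0$ and sends each excluded vector $e_S\otimes\mathbf e_l$ to $u_{S,l}(a)$.

The new initial digits are $\Theta_a(\partial_S(b)\otimes y)$, for $|S|=r$ and $y\in U_r$. Their number is at most
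$$CD^4\binom Dr\le CD^4(20e)^{D/20}\le2^{D/3}.$$

There is one new step for each pair $(S,l)$ with $r<j=|S|\le d$ and $1\le l\le|U_j|/2$. Its marker and its two digits are the images of $\zeta_l-\zeta_{l-1}$, $y_{2l-1}$ and $y_{2l}$ from (4.3) under $v\mapsto\Theta_a(\partial_S(b)\otimes v)$. Order these steps by increasing $|S|$, then by $S$, then by $l$. Their number lies between $\binom Dd\ge2^{D/2}$ and $CD^42^D\le4^D$. The steps with $|S|=d$ produce exactly the old initial digits. After them we place the old steps.

*Verification of (S1).* Take a relation among the digits with coefficients $0,\pm1$. Project it onto the span of the spaces $e_I\otimes W$ with $|I|<d$. This removes all old digits. The projections of the $\partial_S(b)$ with $|S|<d$ remain independent, and each $U_j$ is dissociated. So the relation involves only old digits, and is trivial.

*Verification of (S2).* Define $\pi_b^0:E\otimes W\to\bigoplus_{r<|S|\le d}Z_{|S|}$ by sending $\partial_S(b)\otimes v$ to the $Z_{|S|}$-component of $v$, placed in position $S$. For $|S|=r$ the value is zero. This map annihilates $\partial_S(b)\otimes W_{|S|}$ for every $S$. Put
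$$\pi_{(a,b)}(v+v_0)=(\pi_b^0v_0,\;\pi_av)\qquad(v\in V,\ v_0\in V_0).$$
Then $\pi_{(a,b)}\Theta_a=(\pi_b^0,0)$, so all digits are annihilated. During the steps $(S,l)$, position $S$ of the accumulated marker runs through $\zeta_1,\zeta_2,\dots$, and afterwards it stays fixed. The old markers change only the second component. Hence the accumulated markers have distinct zero-one images.

*Verification of (S3).* The old steps retain this property. Consider a new step $\tau=(S,l)$ with $|S|=j$. Since $j>4k$, we can choose four disjoint $k$-element sets $S_{\tau\rho}\subset S$, regarded as sets of coordinates of $b$. We have $w_{\tau\rho}=\Theta_a(\partial_S(b)\otimes v_{jl\rho})$. For $i\in S_{\tau\rho}$ take
$$z_{\tau i}=\Theta_a(\xi_{S,i}(b)\otimes v_{jl\rho}),$$
together with the digits $\Theta_a(\partial_{S\setminus\{i\}}(b)\otimes y)$, $y\in U_{j-1}$. These digits precede the step, and different $i$ use different digits.

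The vectors $w_{\tau\rho}$ and $z_{\tau i}$ do not depend on the coordinates of $b$ in $S$. Linear independence follows by projecting onto $E\otimes Z_j$, because $\zeta_l\ne\zeta_{l-1}$. The tiling condition follows from (4.4) and the choice of $U_{j-1}$. □

### 4.3 The functions attached to a step

Fix a scheme. Let $\Gamma_0(a)$ be the cube of its initial digits, and define
$$\Gamma_\tau(a)=\bigcup_{\rho\in Q}\big(\Gamma_{\tau-1}(a)+w_{\tau\rho}(a)\big),\qquad\Gamma_\tau=\{(a,\gamma):a\in\mathcal A^\nu,\ \gamma\in\Gamma_\tau(a)\}\subset\mathbb K^\nu\oplus V.$$
By (S1) the union is disjoint, so $|\Gamma_\tau|=q^\nu2^\ell4^\tau$. By (S2) the sets $\Gamma_\tau$ are pairwise disjoint.

Identify the set $\mathcal A$ with a power of $Q$ in any way. For an integer $Y\ge0$ put
$$H=Q\times\mathcal A^\nu\times Q^Y,\qquad G=\widehat{\mathbb K^\nu\oplus V}\times H.$$
Call a function on $G$ *uniform on $\Gamma_\tau$* if its Fourier coefficients equal $\pm(|\Gamma_\tau||H|)^{-1/2}$ on $\Gamma_\tau\times\widehat H$ and vanish elsewhere. Such a function has $L_2$-norm $1$.

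**Lemma 4.4** *Let $\tau$ be a step of order $k$, and let $\kappa\in\{1,4,\dots,4^Y\}$. There are functions $P_\tau$, uniform on $\Gamma_{\tau-1}$, and $P'_\tau$, uniform on $\Gamma_\tau$, and a bounded function $\Xi_\tau$ whose spectrum misses $\bigcup_\sigma\Gamma_\sigma\times\widehat H$, such that*
$$\|P_\tau-P'_\tau\|_p\le C\kappa^\theta2^k,\qquad\|P_\tau+P'_\tau+\Xi_\tau\|_{p'}\le C\kappa^{-\theta}\eta^k.$$

*Proof* We omit $\tau$ from the notation of (S3).

*Choice of signs.* Let $X_\rho(a)=\sum_{i\in S_\rho}X_i(a)$. Partition this set into cells by taking sums of the cells provided by (S3), and write $[\gamma_\rho]$ for the cell containing $\gamma_\rho$. By (S1), each $\gamma\in\Gamma_{\tau-1}(a)$ has a unique expression
$$\gamma=\gamma_*+\sum_{\rho\in Q}\gamma_\rho,\qquad\gamma_\rho\in X_\rho(a),$$
where $\gamma_*$ is made of the markers and the remaining digits.

For each tuple $(a,\gamma_*,([\gamma_\rho])_{\rho\in Q})$ choose a random sign $s_*$. For each triple $(a,\rho',\gamma_{\rho'})$ choose three signs $s_{\rho'\rho}(a,\gamma_{\rho'})$, $\rho\ne\rho'$, uniformly among those with product $1$. All these choices are independent. Fix signs $c_\rho$ with $\prod_\rho c_\rho=-1$, and put
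$$\epsilon_\rho(a,\gamma)=c_\rho\,s_*\big(a,\gamma_*,([\gamma_{\rho'}])_{\rho'\in Q}\big)\prod_{\rho'\ne\rho}s_{\rho'\rho}(a,\gamma_{\rho'}).$$
Then $\prod_\rho\epsilon_\rho(a,\gamma)=-1$, so $\rho\mapsto\epsilon_\rho(a,\gamma)$ is flat.

For fixed $\rho$, each $\epsilon_\rho(a,\gamma)$ is, up to the factor $c_\rho$, a monomial of degree $4$ in independent signs. Two pairs $(a,\gamma)$ give the same monomial exactly when they differ only in $\gamma_\rho$, within one cell. Orthogonality of distinct monomials and the tiling condition yield, pointwise,
$$\mathbb E\Big|\sum_{\gamma\in\Gamma_{\tau-1}(a)}\epsilon_\rho(a,\gamma)\chi_\gamma\Big|^2\le|\Gamma_{\tau-1}(a)|\prod_{l=1}^k\Bigg(\varepsilon+\frac1{|K_l|}\Big|\sum_{u\in K_l}\chi_{u(z_{i_l}+a_{i_l}w_\rho)}\Big|^2\Bigg),\tag{4.5}$$
where $S_\rho=\{i_1<\dots<i_k\}$.

*The functions.* For each label $a$, form a flat function $B_a$ on $\mathcal A^\nu\times Q^Y$ as a tensor product. In each coordinate $i\notin S$ use the normalized point mass at $a_i$. In the first $\log_4\kappa$ coordinates of $Q^Y$ use the normalized point mass at $0$. In all other coordinates use flat $\pm1$-valued functions. Thus
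$$|B_a(\omega,y)|^2=\kappa\,q^{\nu-4k}\,\mathbf 1_{\{\omega_i=a_i\text{ for all }i\notin S\}}\mathbf 1_\Omega(y),$$
where $\Omega\subset Q^Y$ has measure $1/\kappa$. Define
$$P_{a,\rho}=|\Gamma_{\tau-1}|^{-1/2}\Big(\sum_{\gamma\in\Gamma_{\tau-1}(a)}\epsilon_\rho(a,\gamma)\chi_{(a,\gamma)}\Big)\otimes\mathbf 1_{\{\rho\}}\otimes B_a,$$
$$P_\tau=\sum_{a,\rho}P_{a,\rho},\qquad P'_\tau=\sum_{a,\rho}\chi_{w_\rho(a)}P_{a,\rho},\qquad\Xi_\tau=\sum_{a,\rho}\varphi_{w_\rho(a)}P_{a,\rho}-P_\tau-P'_\tau.$$

The coefficient of $\chi_{(a,\gamma)}$ in $P_\tau$ is $|\Gamma_{\tau-1}|^{-1/2}$ times a flat function on $H$. The coefficient of $\chi_{(a,\gamma+w_\rho(a))}$ in $P'_\tau$ is $\pm|\Gamma_\tau|^{-1/2}$ times the flat function $2\cdot\mathbf 1_{\{\rho\}}\otimes B_a$. So both functions are uniform, as claimed.

Since $\hat\varphi(0)=\hat\varphi(1)=1$, the function $\Xi_\tau$ involves only frequencies $(a,\gamma+uw_\rho(a))$ with $\gamma\in\Gamma_{\tau-1}(a)$ and $u\ne0,1$. By (S2), some coordinate of $\pi_a(\gamma+uw_\rho(a))$ equals $u$ or $1-u$. Hence these frequencies belong to no $\Gamma_\sigma$.

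*The estimates.* Fix $(\rho,\omega,y)\in H$. Only the $q^{4k}$ labels which agree with $\omega$ outside $S$ contribute at this point. They all have the same vectors $w_\rho$ and $z_i$, $i\in S_\rho$. Let $\Delta$ be the function of Lemma 4.2 formed from these vectors. Different labels use different monomials, so (4.5) gives
$$\mathbb E|P_\tau-P'_\tau|^2\le\kappa\mathbf 1_\Omega(y)\,|1-\chi_{w_\rho}|^2\Delta^2,\qquad
\mathbb E|P_\tau+P'_\tau+\Xi_\tau|^2\le\kappa\mathbf 1_\Omega(y)\,|\varphi_{w_\rho}|^2\Delta^2.$$
Apply (2.1) to the first function and Hölder's inequality to the second. Integrating over $G$ and using (4.1), we obtain
$$\mathbb E\|P_\tau-P'_\tau\|_p^p\le(C\kappa^\theta2^k)^p,\qquad\mathbb E\|P_\tau+P'_\tau+\Xi_\tau\|_{p'}^{p'}\le(\kappa^{-\theta}\eta^k)^{p'}.$$
By Markov's inequality, some choice of signs satisfies both required estimates. □

### 4.4 Completion of the proof

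**Lemma 4.5** *For all large integers $R$ there are bounded functions $f,g,h$ on a group $G$ as above, and numbers $\alpha,\beta\in[C^{-R},C^R]$, such that:*

1. *$\|f\|_p\le\alpha$, $\|g\|_{p'}\le\beta$, and $\alpha\beta\le R^{-2}$;*
2. *$|H|\le C^R$ and $|\operatorname{supp}h|\le C^R$;*
3. *$\hat f=\hat g=\hat h$ on $\operatorname{supp}h$, $\|h\|_2=1$, and $\langle f,g\rangle=0$;*
4. *$|\hat f|,|\hat g|\le2^{-2^{R/4}}$ on $(\operatorname{supp}f\cap\operatorname{supp}g)\setminus\operatorname{supp}h$.*

*Proof* Let $D_0$ be the largest multiple of $80$ with $2^{D_0/3}\le R$. Choose $D_1\in(R/2,R]$ of the form $2^iD_0$. Start with the scheme having no digits, no steps, and $\nu=0$. Apply Lemma 4.3 successively with $D=D_1,D_1/2,\dots,D_0$. This is allowed because $2^{D/3}\le2\binom{D/2}{D/4}$ for large $D$. The resulting scheme has
$$\nu\le2R,\qquad\ell\le R,\qquad T\ge2^{R/4}.$$

For a step introduced with the parameter $D$, apply Lemma 4.4, taking for $\kappa$ the least power of $4$ with $\kappa^\theta\ge16^{D_1-D}$. Then $\kappa^\theta\le2\cdot16^{D_1-D}$, and a single $Y\le CR$ serves for all steps. Put
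$$f=\sum_{\tau=1}^T(P_\tau-P'_\tau),\qquad g=\sum_{\tau=1}^T(P_\tau+P'_\tau+\Xi_\tau),\qquad h=P_1.$$

There are at most $4^D$ steps with parameter $D$. For these, $2^k\le2^D$ and $\eta^k=2^{-7D}$. Hence
$$\|f\|_p\le C\sum_D4^D\,16^{D_1-D}\,2^D\le C\,16^{D_1}2^{-D_0}=:\alpha,$$
$$\|g\|_{p'}\le C\sum_D4^D\,16^{D-D_1}\,2^{-7D}\le C\,16^{-D_1}2^{-D_0}=:\beta.$$
Thus $\alpha\beta\le C4^{-D_0}\le CR^{-6}$, which proves (1). Part (2) follows from the bounds on $\nu$, $\ell$ and $Y$.

For $1\le\tau<T$, the parts of $f$ and $g$ with spectrum in $\Gamma_\tau\times\widehat H$ are
$$P_{\tau+1}-P'_\tau\qquad\text{and}\qquad P_{\tau+1}+P'_\tau.$$
Both $P_{\tau+1}$ and $P'_\tau$ are uniform on $\Gamma_\tau$, so their coefficients agree up to sign. These two parts therefore have disjoint spectra.

Over $\Gamma_0$, both $f$ and $g$ equal $h$. Over $\Gamma_T$ they equal $-P'_T$ and $P'_T$, whose coefficients have modulus at most $2^{-T}$. The function $f$ has no other frequencies. This proves (3) and (4). □

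*Proof of Theorem 4.1* Let $R=\lceil8\Lambda\rceil$. For large $m$ we have $2^{-2^{R/4}}\le m^{-4}$. Let $C_1$ be a large constant depending on $p$, and put
$$c=\frac1{18\log C_1},\qquad j=\Big\lfloor\frac{\log n}{R\log C_1}\Big\rfloor.$$
Since $\Lambda\le c\log n$ and $R\le9\Lambda$, we have $j\ge(c\log n)/\Lambda\ge1$. Also $C_1^{Rj}\le n$.

Replace $f,g,h$ from Lemma 4.5 by their $j$-th tensor powers on $G^j$. Property (3) persists. So does (4), because all coefficients on the common spectrum of the original $f$ and $g$ have modulus at most $1$. Now $\|f\|_p\le\alpha^j$, $\|g\|_{p'}\le\beta^j$, and $h$ has at most $C^{Rj}$ terms. Moreover,
$$\langle f-h,g\rangle=-1,\qquad|\hat g|\le m^{-4}\ \text{ on }\operatorname{supp}(f-h).\tag{4.6}$$

We claim that, if $C_1$ is large enough, there are trigonometric (respectively Walsh) polynomials $x,y$ with
$$\sigma_n(x)\le3\alpha^j,\quad\|x\|_p\le n,\quad\|y\|_{p'}\le2\beta^j,\quad|\langle x,y\rangle|\ge\tfrac12,\quad|\hat y|\le m^{-4}\text{ on }\operatorname{supp}x.\tag{4.7}$$

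In the Walsh case $G^j$ is a finite power of $\mathbb Z/2$, and we take $x=f-h$, $y=g$.

In the trigonometric case our functions depend on finitely many characters. Finitely many rational vectors generate a lattice, so the functions live on $\mathbb T^{N'}\times H^j$ for some $N'$. Replace each factor $\mathbb Z/2$ of $H^j$ by a circle, using the map which sends $[0,\frac12)$ to $0$ and $[\frac12,1)$ to $1$. This preserves norms and inner products. The non-trivial character of $\mathbb Z/2$ becomes a square wave, with coefficients $2/(\pi il)$ at odd integers $l$ and zero at even ones. Thus distinct characters become functions with disjoint spectra, and (4.6) remains true.

Fix $s\in(1,p')$. The coefficients of the square wave belong to $\ell_s$, and $H^j$ has at most $CRj$ factors $\mathbb Z/2$. So the lifted $h$ satisfies $\|\hat h\|_s\le C^{Rj}$. Let $h_n$ consist of its $n$ largest terms. By the Hausdorff–Young inequality,
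$$\|h-h_n\|_{p'}\le\|h-h_n\|_p\le n^{1/p'-1/s}C^{Rj}\le\min\{\alpha^j,\beta^j\},\tag{4.8}$$
provided $C_1$ is large. In particular $\|(f-h)+h_n\|_p\le2\alpha^j$.

Now replace $f-h$ and $g$ by Fejér means of high order. This does not enlarge their spectra or their coefficients. Apply Lemma 2.2 to these two polynomials and to the sum of the first with $h_n$. We obtain (4.7).

Let $z$ have at most $m$ terms, all in $\operatorname{supp}x$. Suppose first that $\|z\|_p\le2\|x\|_p$. Then $|\hat z|\le2n$, so
$$|\langle z,y\rangle|\le m\cdot2n\cdot m^{-4}\le\tfrac14.$$
Consequently,
$$\|x-z\|_p\ge\frac1{8\beta^j}\ge\frac{\sigma_n(x)}{24(\alpha\beta)^j}\ge\frac{R^{2j}}{24}\,\sigma_n(x)\ge\Lambda^j\sigma_n(x).$$
If $\|z\|_p>2\|x\|_p$, then $\|x-z\|_p>\|x\|_p$, and the same bounds follow from the case $z=0$. In particular $z\ne x$, so $x$ has more than $m$ terms. This proves the theorem for the exponent $p$.

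For the exponent $p'$, interchange $(f,\alpha,p)$ and $(g,\beta,p')$. Parts (3) and (4) of Lemma 4.5 are symmetric in $f$ and $g$, and (4.8) covers both exponents. □

## 5 The endpoint cases

**Proposition 5.1** *There is an absolute constant $c>0$ such that, for both systems, for all $m\ge n$, and for all $t\in(0,1]$,*
$$\mathbf L_{\rm ch}(m,n,t)\ge c\sqrt{\frac n{\log(2m)}}\quad\text{if }p=\infty,\qquad\mathbf L_{\rm ch}(m,n,t)\ge c\sqrt n\quad\text{if }p=1.$$

*Proof (The case $p=\infty$)* Let $M$ be the power of $2$ with $2m\le M<4m$. Let $x$ be the average of the characters $e^{2\pi ils}$, $0\le l<M$, or of the first $M$ Walsh–Paley functions. There is a point $s_0$ at which half of these characters equal $1$ and the others equal $-1$. Any $m$ of the former make a greedy set. Every polynomial $z$ with spectrum in that set has $z(0)=z(s_0)$, whereas $x(0)=1$ and $x(s_0)=0$. Hence $\|x-z\|_\infty\ge1/2$.

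On the other hand, approximate $x$ by the average of $n$ of its characters, drawn independently. On the span of the $M$ characters, the uniform norm is at most twice the maximum over a fixed set of $O(M)$ points. Hoeffding's inequality at these points gives $\sigma_n(x)\le C\sqrt{(\log M)/n}$. □

*Proof (The case $p=1$)* We work first on $\mathbb T^{n+1}$, or on the Cantor group. Let $h$ be half the sum of the first $n$ coordinate characters. Let $F$ be a polynomial in the remaining coordinates, with $\|F\|_1=1$ and at least $m$ coefficients exceeding $1/2$. A Fejér kernel, or a dyadic Dirichlet kernel, will do. For $x=h+F$ we have $0<\sigma_n(x)\le1$, and there is a greedy set of size $m$ inside $\operatorname{supp}F$.

By Khintchine's inequality, $\|h\|_1\ge2c\sqrt n$. Let $y=\operatorname{sign}h$ in the Walsh case, and let $y$ be a high Fejér mean of $\operatorname{sign}h$ in the trigonometric case. Then $\|y\|_\infty\le1$ and $|\langle h,y\rangle|\ge c\sqrt n$. The function $y$ has mean zero and depends only on the first $n$ coordinates, so its spectrum misses $\operatorname{supp}F$. Therefore
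$$\|x-z\|_1\ge|\langle h,y\rangle|\ge c\sqrt n\qquad\text{whenever }\operatorname{supp}z\subset\operatorname{supp}F.$$
Lemma 2.2 transfers the trigonometric example to $\mathbb T$. □

This gives the remaining assertions of Theorem 1.1.

## References

1. Berasategui, M., Lassalle, S.: Weak greedy algorithms and the equivalence between semi-greedy and almost greedy Markushevich bases. arXiv:2004.06849
2. Berná, P.M., Blasco, Ó., Garrigós, G., Hernández, E., Oikhberg, T.: Lebesgue inequalities for Chebyshev thresholding greedy algorithms. Rev. Mat. Complut. **33**, 695–722 (2020)
3. Bonami, A.: Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier **20**, 335–402 (1970)
4. Bourgain, J.: A remark on the behaviour of $L^p$-multipliers and the range of operators acting on $L^p$-spaces. Israel J. Math. **79**, 193–206 (1992)
5. Davie, A.M.: The approximation problem for Banach spaces. Bull. London Math. Soc. **5**, 261–266 (1973)
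6. Dilworth, S.J., Kalton, N.J., Kutzarova, D.: On the existence of almost greedy bases in Banach spaces. Stud. Math. **159**, 67–101 (2003)
7. Dilworth, S.J., Kalton, N.J., Kutzarova, D., Temlyakov, V.N.: The thresholding greedy algorithm, greedy bases, and duality. Constr. Approx. **19**, 575–597 (2003)
8. Dilworth, S.J., Kutzarova, D., Oikhberg, T.: Lebesgue constants for the weak greedy algorithm. Rev. Mat. Complut. **28**, 393–409 (2015)
9. Enflo, P.: A counterexample to the approximation problem in Banach spaces. Acta Math. **130**, 309–317 (1973)
10. Fefferman, C.: The multiplier problem for the ball. Ann. of Math. **94**, 330–336 (1971)
11. Kopparty, S., Saraf, S., Yekhanin, S.: High-rate codes with sublinear-time decoding. J. ACM **61**, Art. 28 (2014)
12. Rothaus, O.S.: On "bent" functions. J. Combin. Theory Ser. A **20**, 300–305 (1976)
13. Temlyakov, V.N.: Greedy algorithm and $m$-term trigonometric approximation. Constr. Approx. **14**, 569–587 (1998)
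14. Temlyakov, V.N.: Sparse approximation and recovery by greedy algorithms in Banach spaces. Forum Math. Sigma **2**, e12 (2014)
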